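\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vJ}{\mathsf{J}}
\newcommand{\vr}{\mathsf{r}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vw}{\mathsf{w}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\mainmatter

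\title{Conjugate Gradients in FFT-Based Homogenization:
Contrast-Independent Bounds for Media with an Isotropic Weak Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contrast-Independent Bounds for Conjugate Gradients}
\institute{}
\maketitle

\begin{abstract}
Vond\v{r}ejc, Zeman and Marek proved that the Conjugate Gradient method solves
the non-symmetric linear system of the Moulinec--Suquet homogenization scheme.
The known iteration bound grows as the square root of the phase contrast. We
remove this growth for piecewise Lipschitz media whose weakly conducting phase
is homogeneous, isotropic and has a Lipschitz boundary; pores are included. In
exact arithmetic, the unmodified method started from the macroscopic field
reaches any residual tolerance $\tau\ge Ch^s$ in $O(\ln(2/\tau))$ steps,
uniformly in the contrast and in the grid spacing~$h$. The computed field is
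then within $O(\tau+h^s\ln(1/\tau))$ of the exact one in the mean-square norm.
Here $s>0$ in general, and $s=1/2$ for disjoint $C^2$ interfaces. In the latter
case we also give a contrast-independent bound for all smaller tolerances. An
example shows that the exponent $1/2$ is optimal when the interface voxels may
carry intermediate anisotropic conductivities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Microstructures of engineering materials are now commonly available as large
digital images, and the Fast Fourier Transform (FFT) based method of Moulinec
and Suquet~\cite{MS94} is a standard tool for computing their response. Many of
these materials contain pores, or phases whose properties differ by orders of
magnitude. It is therefore important to know how the cost of the computation
depends on the phase contrast~$\kappa$.

Zeman et al.~\cite{ZVNM10} observed that the non-symmetric system behind the
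method can be solved by the Conjugate Gradient (CG) algorithm. Vond\v{r}ejc,
Zeman and Marek~\cite{VZM12} proved this for positive-definite coefficients,
and showed that the iterates do not depend on the scalar reference medium. The
quantitative form of their result~\cite{VZM14,MVZ16} states that
$O(\sqrt\kappa\,\ln(1/\tau))$ iterations reduce the error by a factor~$\tau$. To
our knowledge, this has remained the best bound for the discrete system. It is
void for porous media.

More is known before discretization. Bakhvalov and Knyazev~\cite{BK94} obtained
contrast-independent convergence by iterating in an invariant subspace on which
an extension theorem provides coercivity; see also Bruno~\cite{Bruno91}.
Schneider~\cite{Sch20} used such a subspace to prove linear convergence of
Lippmann--Schwinger solvers for porous media in the continuous setting, and Sab
et al.~\cite{Sab24} designed a polarization scheme for infinite contrast. The
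subspace argument relies on the locality of the gradient, which trigonometric
collocation destroys. Indeed, Moulinec, Suquet and Milton~\cite{MSM18} found
numerically that discrete iterations follow the continuous theory only for a
limited number of steps, with an accuracy that improves under grid refinement.
A common remedy is to change the discretization~\cite{WAP14}.

Here we keep both the system and the algorithm of~\cite{VZM12}. The medium,
described in Section~\ref{sec:setting}, is piecewise Lipschitz, and its weak
phase is homogeneous, isotropic and has a Lipschitz boundary. For disjoint
$C^2$ interfaces, we prove in Section~\ref{sec:cg} that CG started from the
macroscopic field meets the residual tolerance $\tau\in(0,1]$ within
\begin{equation}\label{eq:intro}
 C\ln\frac2\tau
 +C\min\Bigl\{\frac{h}{\tau^2},\sqrt\kappa\Bigr\}\ln\Bigl(2+\frac h{\tau^2}\Bigr)
\end{equation}
steps, where $h$ is the grid spacing and $\kappa=\infty$ is allowed. The
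contrast is thus irrelevant down to $\tau\approx h^{1/2}$, the order of the
discretization error at fixed contrast, cf.~\cite{Sch23}. In this range, a
constant of the continuous problem takes the place of $\kappa$ in the classical
rate, and the stopped iterate approximates the exact field uniformly
in~$\kappa$. For Lipschitz interfaces these two conclusions hold down to
$\tau\approx h^s$ with some $s>0$. The proof does not bound the small
eigenvalues of the matrix; it bounds their weight in the initial residual.
Section~\ref{sec:example} shows that the second term in~\eqref{eq:intro} is
needed for the class of voxel data considered, and
Section~\ref{sec:conclusions} collects the conclusions.

As for notation, italic letters denote fields and operators on the unit cell,
and sans-serif letters denote vectors and matrices on the grid. The symbols
$(\cdot,\cdot)$ and $\|\cdot\|$ stand for the $L^2$ scalar product and norm with
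respect to the normalized volume of the cell. We write $|\cdot|$ for the
Euclidean norm, the induced matrix norm or the measure of a set, $1_X$ for the
indicator of $X$, and $\mathbf i_1,\dots,\mathbf i_d$ for the standard basis of
$\R^d$. Symmetric matrices are ordered as quadratic forms. Arithmetic is exact
throughout.

\section{Problem setting}\label{sec:setting}

We regard the cell $\Y=\prod_{\alpha=1}^d(-Y_\alpha,Y_\alpha)$, $d\ge2$, as a
torus. The conductivity $L$ is symmetric and is scaled so that $L\le I$. We
assume the following.
\begin{description}
\item[(A1)] The non-empty open sets $M$ and $D=\Y\setminus\overline M$ have a
common Lipschitz boundary, and
\[
 aI\le L\le I\ \text{ in }M,\qquad L=\rho I\ \text{ in }D,\qquad
 a>0,\quad 0\le\rho\le a .
\]
\item[(A2)] Outside a closed set of interfaces $\Sigma\supset\partial D$, the
field $L$ is locally Lipschitz with bounded gradient. The strips
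$\Sigma_t=\{x:\dist(x,\Sigma)\le t\}$ satisfy $|\Sigma_t|\le Ct$ for all $t>0$.
\end{description}
The medium is called \emph{regular} if $\Sigma$ is a finite union of disjoint
closed oriented $C^2$ hypersurfaces, some of which make up $\partial D$. The
contrast is $\kappa=1/\rho$. Neither $M$ nor $D$ has to be connected. Hence the
setting covers pores in a heterogeneous anisotropic solid, as well as highly
conducting inclusions in an isotropic matrix.

Let $\cG$ be the space of gradients of periodic $H^1$ functions, and let $P$ be
the orthogonal projection onto $\cG$. It multiplies the Fourier coefficient with
index $k\in\mathbb Z^d$ by
\[
 \widehat P(k)=\frac{\xi\otimes\xi}{|\xi|^2},\quad
 \xi=\Bigl(\frac{k_\alpha}{Y_\alpha}\Bigr)_{\alpha=1}^d,\quad k\ne0;
 \qquad \widehat P(0)=0 .
\]
Given a macroscopic field $e^0\in\R^d$ with $|e^0|=1$, the cell problem is
\begin{equation}\label{eq:cell}
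 e\in e^0+\cG,\qquad PLe=0 .
\end{equation}
For $\rho=0$, we denote by $e$ the solution of least norm; its potential is
harmonic in the pores. For any reference conductivity $\lambda>0$,
problem~\eqref{eq:cell} is equivalent to the Lippmann--Schwinger equation
$e+\lambda^{-1}P(L-\lambda I)e=e^0$.

\subsection{Trigonometric collocation and voxel data}

Consider a grid with $N_1\times\dots\times N_d$ nodes
$x^k=(k_\alpha h_\alpha)_\alpha$, where $h_\alpha=2Y_\alpha/N_\alpha$, and put
$h=\max_\alpha h_\alpha$. We identify a grid vector with the field that is
constant on each voxel centered at a node. Then $\|\cdot\|$ is the normalized
Euclidean norm. Collocation yields the system~\cite{ZVNM10,VZM12}
\begin{equation}\label{eq:system}
 (\mI+\mB)\ve=\ve^0,\qquad \mB=\lambda^{-1}\mP(\mL-\lambda\mI).
\end{equation}
The matrix $\mP$ multiplies the discrete Fourier coefficients by
$\widehat P(k)$ at the \emph{resolved} frequencies, those with
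$|k_\alpha|<N_\alpha/2$ for all $\alpha$. If some $N_\alpha$ is even, the
remaining frequencies may be treated in any way that makes $\mP$ a real
orthogonal projection, e.g.\ set to zero. The range of $\mP$ is denoted
by~$\cE$.

The matrix $\mL$ is block-diagonal with symmetric blocks $\mL^k$. We fix $R>0$
and require only that, for some $\eta\ge0$,
\begin{equation}\label{eq:data}
 0\le\mL^k\le I\ \text{ for all }k,\qquad
 |\mL^k-L(x^k)|\le\eta\ \text{ if }x^k\notin\Sigma_{Rh}.
\end{equation}
The data are called \emph{consistent} if $\eta=0$, $\mL^k\ge\rho I$ at all
nodes, and $\mL^k\ge aI$ whenever $\dist(x^k,D)>Rh$. The usual point values
$\mL^k=L(x^k)$, with the value of an adjacent phase on $\Sigma$, are consistent.
The definitions also leave room for mixing rules and segmentation errors near
the interfaces.

\section{Convergence of the Conjugate Gradient method}\label{sec:cg}

We begin by restricting the continuous and the discrete problem to gradient
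fields, and by introducing the quantity that will replace the contrast.

\begin{definition}\label{def:main}
Put $A=PL|_{\cG}$, $b=-PLe^0$, $\mA=\mP\mL|_{\cE}$ and $\vb=-\mP\mL\ve^0$. Let
$\cK=\{w\in\cG:w=0\text{ in }M\}$, let $\cH$ be the orthogonal complement of
$\cK$ in $\cG$, and set
\[
 \mu=\inf\bigl\{\|1_Mw\|^2: w\in\cH,\ \|w\|=1\bigr\}\le1 .
\]
\end{definition}

The number $\mu$ depends only on the geometry. Both $A$ and $\mA$ are symmetric
with spectrum in $[0,1]$, and $\|b\|,\|\vb\|\le1$. The first two lemmas are
essentially known. Lemma~\ref{lem:reduction} is the argument of~\cite{VZM12}
applied to semi-definite data, and Lemma~\ref{lem:gap} is the subspace argument
of~\cite{BK94,Sch20}.

\begin{lemma}\label{lem:reduction}
For every $\lambda>0$ and $\vx_0\in\cE$, the CG method applied
to~\eqref{eq:system} with the initial vector $\ve^0+\vx_0$ reaches a solution
in finitely many steps. Its iterates are $\ve_m=\ve^0+\vx_m$, where $\vx_m$ are
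the CG iterates for $\mA\vx=\vb$.
\end{lemma}

\begin{proof}
The matrix $\mI+\mB=\mI-\mP+\lambda^{-1}\mP\mL$ acts on $\cE$ as $\mA/\lambda$,
and the residual at $\ve^0+\vx$, $\vx\in\cE$, equals $(\vb-\mA\vx)/\lambda$. The
common factor $1/\lambda$ does not affect the iterates. If $\mA\vv=0$, then
$(\mL\vv,\vv)=0$, so $\mL\vv=0$ and $(\vb,\vv)=0$. Thus all residuals and
search directions lie in the range of $\mA$, where $\mA$ is positive-definite.
\qed
\end{proof}

\begin{lemma}\label{lem:gap}
We have $\mu>0$, $b\in\cH$, $A\cH\subset\cH$, and $A\ge a\mu$ on $\cH$.
\end{lemma}

\begin{proof}
Let $w=\nabla u\in\cH$. Subtract from $u|_M$ its mean on each of the finitely
many components of $M$. By the Poincar\'e inequality and the extension theorem
for Lipschitz domains, the result has a periodic extension $\tilde u$ with
$\|\nabla\tilde u\|\le C\|1_Mw\|$. Since $w-\nabla\tilde u\in\cK$ is orthogonal
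to $w$, we get $\|w\|\le\|\nabla\tilde u\|$, whence $\mu>0$. Moreover
$(Aw,w)\ge a\|1_Mw\|^2\ge a\mu\|w\|^2$. For $v\in\cK$ we have $Lv=\rho v$, so
that $(Aw,v)=0$ and $(b,v)=-\rho(e^0,v)=0$.
\qed
\end{proof}

From now on we fix a number $\gamma$ with
\[
 0<\gamma<a\mu,\qquad\text{and put}\quad \gamma_1=\tfrac12(\gamma+a\mu).
\]
The constants $C$ may depend on $\Y$, $M$, $\Sigma$, $L|_M$, $a$, $R$ and
$\gamma$. \emph{They never depend on $\rho$, $\lambda$, $\eta$, $e^0$, the grid,
the choice of voxel data or the tolerance.} Inverting $A$ on $\cH$, we define
\[
 w_j=A^{-j}b\in\cH,\quad j\ge1,\qquad\text{so that}\quad e=e^0+w_1 .
\]

For a regular medium, let $\|\cdot\|_*$ be the norm of
$H^1(\Y\setminus\Sigma)$. If $\Phi_t$ is the flow of a periodic $C^1$ vector
field, for instance a translation, then
\begin{equation}\label{eq:broken}
 \|1_{\Sigma_t}v\|\le Ct^{1/2}\|v\|_*,\qquad
 \|v\circ\Phi_t-v\|\le Ct^{1/2}\|v\|_*,\qquad 0<t\le1,
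\end{equation}
where the second constant also depends on the $C^1$ norm of the field. The first
bound is the trace inequality, integrated over surfaces parallel to $\Sigma$.
For the second, use the first on $\Sigma_{Ct}$, and elsewhere integrate
$\nabla v$ along the trajectories, which do not meet $\Sigma$.

The next lemma says that none of the fields $w_j$ concentrates at the
interfaces. Its proof adapts the higher integrability argument of
Meyers~\cite{Mey63} and Nirenberg's method of tangential difference quotients.

\begin{lemma}\label{lem:regularity}
There is $s\in(0,\frac12]$, depending on the same quantities as $C$, such that
for all $j\ge1$, $t>0$ and $y\in\R^d$
\begin{equation}\label{eq:strip}
 \|1_{\Sigma_t}w_j\|\le Ct^s\gamma_1^{-j},\qquad
 \|e(\cdot+y)-e\|\le C|y|^s .
\end{equation}
For a regular medium, $\|w_j\|_*\le C\gamma_1^{-j}$ and one can take
$s=\frac12$.
\end{lemma}

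\begin{proof}
Since $\|w_j\|\le\gamma_1^{-j}$, it suffices to consider $t\le1$ and $|y|\le1$.

\emph{General case.} Let $v_i=(I-A)^ib$. By Lemma~\ref{lem:gap},
$\|v_i\|\le(1-a\mu)^i$. The entries of $P$ are products of periodic Riesz
transforms, which are bounded on $L^4$; hence $\|v_i\|_{L^4}\le C^{i+1}$. By
H\"older's inequality, there is $r\in(2,4)$ with
$\|v_i\|_{L^r}\le C(1-\gamma_1)^i$. The expansion
$w_j=\sum_{i\ge0}\binom{i+j-1}{i}v_i$ gives
$\|w_j\|_{L^r}\le C\gamma_1^{-j}$. Together with (A2), this proves the first
bound with the exponent $\sigma=\frac12-\frac1r$.

Denote translation by a superscript $y$. From
$|L^y-L|\le C|y|+1_{\Sigma_{|y|}}$ we obtain
$\|(L^y-L)v\|\le C|y|^\sigma\|v\|_{L^r}$. Furthermore,
$v_0^y-v_0=-P(L^y-L)e^0$ and
\[
 v_{i+1}^y-v_{i+1}=(I-PL^y)(v_i^y-v_i)-P(L^y-L)v_i .
\]
As $I-PL^y$ has norm at most one on $\cG$, it follows that
$\|v_i^y-v_i\|\le C|y|^\sigma$ for all~$i$. The same norm is at most
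$2(1-\gamma_1)^i$. Summing the geometric means of these two bounds, we arrive
at~\eqref{eq:strip} with $s=\sigma/2$.

\emph{Regular case.} For complex $z$ with $|z|\le\gamma_1$, put
\[
 e_z=e^0+(A|_{\cH}-z)^{-1}b=e^0+\sum_{j\ge1}z^{j-1}w_j .
\]
Then $\|e_z\|\le C$, $(L-zI)e_z\perp\cG$ and $e_z\perp\cK$. We claim that
$\|e_z\|_*\le C$. Cauchy's formula then gives $\|w_j\|_*\le C\gamma_1^{-j}$,
and~\eqref{eq:broken} completes the proof.

Let $X$ be a $C^1$ vector field tangent to $\Sigma$, with flow $\Phi_t$, and let
$U_tv=(\nabla\Phi_t)^{\mathsf T}(v\circ\Phi_t)$. The flow preserves $\Sigma$ and
$M$, so $U_t$ maps each of $\cG$, $\cK$ and $e^0+\cG$ onto itself. We have
$|\nabla\Phi_t-I|+|L\circ\Phi_t-L|\le C|t|$ almost everywhere. A change of
variables therefore gives, for $Q=L$ and for $Q=I$,
\[
 |(QU_tv,U_tv')-(Qv,v')|\le C|t|\,\|v\|\,\|v'\| .
\]
Consider $u_t=U_te_z-e_z\in\cG$. Taking $v=e_z$ and $v'\in\cG$, we find
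$\|(A-z)u_t\|\le C|t|$. Since $A$ preserves $\cH$ and $\cK$, the
$\cH$-component of $u_t$ has norm at most $C|t|/(a\mu-\gamma_1)$. Taking
$v'\in\cK$ and $Q=I$ bounds its $\cK$-component by $C|t|$. Hence
$\|e_z\circ\Phi_t-e_z\|\le C|t|$, and the distribution $(X\cdot\nabla)e_z$
belongs to $L^2$ with norm at most~$C$.

Fields $X$ supported away from $\Sigma$ show that
$e_z\in H^1_{\rm loc}(\Y\setminus\Sigma)$, and they bound the symmetric matrix
$H=\nabla e_z$ in $L^2$ outside a fixed tubular neighborhood of $\Sigma$. Near
$\Sigma$, let $\nn$ be a $C^1$ unit extension of the normal. Cut-off versions of
the fields $\mathbf i_\alpha-\nn_\alpha\nn$ bound $H(I-\nn\otimes\nn)$ in $L^2$.
By symmetry, they also bound $H-(\nn\cdot H\nn)\,\nn\otimes\nn$. The remaining
entry $\nn\cdot H\nn$ is determined by the equations
\[
 \operatorname{tr}H=0\ \text{ in }D\setminus\Sigma,\qquad
 \operatorname{tr}\bigl((L-zI)H\bigr)=-(\nabla\cdot L)\cdot e_z
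 \ \text{ in }M\setminus\Sigma,
\]
which follow from $e_z\perp\cK$ and $(L-zI)e_z\perp\cG$, respectively. Since
$|\nn\cdot(L-zI)\nn|\ge a-\gamma_1>0$ in $M$, the claim follows.
\qed
\end{proof}

We now pass to the grid. Let $\mE_t$ be the orthogonal projection onto the
eigenvectors of $\mA$ with eigenvalues in $[0,t]$. Define the spectral measure
$\nu$ of the initial residual, and the number $\eps$, by
\[
 \nu([0,t])=\|\mE_t\vb\|^2,\qquad \eps=h^s+\eta .
\]

Fix an even function $\psi\in C_c^\infty(-\frac12,\frac12)$ with
$0\le\psi\le1=\psi(0)$, and let
$\check\psi(x)=\int\psi(\xi)\exp(2\pi\mathrm ix\xi)\D\xi$. Put
$K(x)=\prod_\alpha h_\alpha^{-1}\check\psi(x_\alpha/h_\alpha)$, and let $\mS v$
be the vector of nodal values of the convolution $K*v$, taken over $\R^d$. This
convolution multiplies the Fourier coefficients by
$\prod_\alpha\psi(k_\alpha/N_\alpha)$, so it contains resolved frequencies only.
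Consequently
\begin{equation}\label{eq:filter}
 \|\mS v\|\le\|v\|,\qquad \mP\mS=\mS P,\qquad \mS e^0=\ve^0 .
\end{equation}
If $[x]$ is the node of the voxel containing $x$, then
\[
 (\mS v)(x)=\int_{\R^d}K([x]-x+y)\,v(x-y)\D y .
\]
The kernel has integral one, and its modulus is at most
$\omega(y)=C\prod_\alpha h_\alpha^{-1}(1+|y_\alpha|/h_\alpha)^{-3}$. We have
$\int\omega(y)(h+|y|)^\vartheta\D y\le Ch^\vartheta$ for $0\le\vartheta\le1$,
and Minkowski's inequality gives
\begin{equation}\label{eq:approx}
 \max\{\|\mS v-v\|,\|K*v-v\|\}\le\int\omega(y)\,\|v(\cdot-y)-v\|\D y .
\end{equation}

The following estimate is the central step. It transfers the whole sequence
$w_1,w_2,\dots$ to the grid. On the small eigenvalues, the errors of this
transfer are damped faster than they grow.

\begin{lemma}\label{lem:weight}
Let $\vw_1=\mS w_1\in\cE$ and $\vd_0=\vb-\mA\vw_1=-\mP\mL\mS e$. Then
\[
 \|\vd_0\|\le C\eps,\qquad \|\mE_\gamma\vw_1\|\le C\eps,\qquad
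 \nu([0,\gamma])\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
For a periodic field $v$,
\[
 (\mL\mS v-\mS Lv)(x)
 =\int K([x]-x+y)\bigl(\mL(x)-L(x-y)\bigr)v(x-y)\D y .
\]
Put $t(y)=|y|+(R+\sqrt d)h$. If $x-y\notin\Sigma_{t(y)}$, then
$[x]\notin\Sigma_{Rh}$, and the segment from $[x]$ to $x-y$ avoids $\Sigma$.
By~\eqref{eq:data} and (A2),
\[
 |\mL(x)-L(x-y)|\le\eta+Ct(y)+1_{\Sigma_{t(y)}}(x-y).
\]
Minkowski's inequality, \eqref{eq:strip} and the bound
$\|1_{\Sigma_t}e^0\|\le Ct^s$ now yield
\begin{equation}\label{eq:commutator}
 \|\mL\mS w_j-\mS Lw_j\|\le C\eps\gamma_1^{-j},\qquad
 \|\mL\mS e-\mS Le\|\le C\eps .
\end{equation}
Since $\mP\mS Le=\mS PLe=0$, we obtain $\|\vd_0\|\le C\eps$.

For $j\ge1$, let $\vw_j=\mS w_j\in\cE$ and $\vd_j=\vw_j-\mA\vw_{j+1}$.
By~\eqref{eq:filter}, $\vw_j=\mP\mS Lw_{j+1}$, so~\eqref{eq:commutator} gives
$\|\vd_j\|\le C\eps\gamma_1^{-j}$. For every $l\ge1$,
\[
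 \vw_1=\sum_{j=1}^l\mA^{j-1}\vd_j+\mA^l\vw_{l+1},
\]
and therefore
\[
 \|\mE_\gamma\vw_1\|
 \le C\eps\sum_{j=1}^l\gamma^{j-1}\gamma_1^{-j}+\gamma^l\gamma_1^{-l-1}.
\]
Letting $l\to\infty$ proves the second assertion. The third follows from
$\vb=\vd_0+\mA\vw_1$.
\qed
\end{proof}

For tolerances below $\eps$, we also need to know how this weight is
distributed near zero.

\begin{lemma}\label{lem:fine}
For a regular medium with consistent data,
\[
 \nu([0,t])\le Ch\,t\ln(2/t),\qquad 0<t\le\gamma .
\]
\end{lemma}

\begin{proof}
For $\vv$ in the range of $\mE_t$ we have
$\|\mL^{1/2}\vv\|^2\le t\|\vv\|^2$. By duality, every grid vector $\vf$
satisfies
\begin{equation}\label{eq:source}
 \|\mE_t\mP\mL^{1/2}\vf\|\le\sqrt t\,\|\vf\| .
\end{equation}
Let $\ell$ be the least positive integer with $(2/\pi)^{\ell-1}\le\sqrt t$, and
put $\delta=(R+\sqrt d\,\ell)h$. Then $\delta\le Ch\ln(2/t)$, and it suffices to
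prove $\|\mE_t\vb\|\le C\sqrt{t\delta}$. By~\eqref{eq:source},
$\|\mE_t\vb\|\le\sqrt t$, so we may assume that $\delta$ is below a small
constant determined by $\partial D$. By Lemma~\ref{lem:weight},
$\|\mE_t\vb\|\le\|\mE_t\mP\mL\mS e\|+Ct\sqrt h$. In view
of~\eqref{eq:source}, it remains to find a decomposition
\begin{equation}\label{eq:split}
 \mL\mS e=\mL^{1/2}\vf+\vJ,\qquad
 \|\vf\|\le C\sqrt\delta,\qquad \|\mP\vJ\|\le C\sqrt{t\delta}.
\end{equation}

\emph{Construction of $\vJ$.} We move the exact current $J=Le$ away from $D$ and
then average it. Take a $C^1$ vector field which, near $\partial D$, is the
gradient of the signed distance, directed into $D$. Its flow $\Phi$ at time
$\delta$ maps $\{x:\dist(x,D)<\delta\}$ into $D$. The Piola transform
\[
 \Pi v=(\det\nabla\Phi)(\nabla\Phi)^{-1}(v\circ\Phi)
\]
satisfies $(\Pi v,\nabla(u\circ\Phi))=(v,\nabla u)$, so $\Pi J$ is
divergence-free. Let $V$ be convolution with the normalized indicator of the
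voxel centered at the origin, and let $\mV v$ be the vector of nodal values of
$V^\ell v$. These are the voxel averages of $V^{\ell-1}v$; hence
$\|\mV v\|\le\|V^{\ell-1}v\|\le\|v\|$. The kernel of $V^\ell$ is supported in
the ball of radius $\sqrt d\,\ell h/2$. From~\eqref{eq:broken} we obtain
\begin{equation}\label{eq:piola}
 \|\Pi v-v\|+\|\mV\Pi v-v\|\le C\sqrt\delta\,\|v\|_* .
\end{equation}
Set $\vJ=\mV\Pi J$ and $\tilde\ve=\mV\Pi e$, and recall that
$\|e\|_*+\|J\|_*\le C$. Since $J=\rho e$ in $D$, the choice of $\delta$ ensures
that $\vJ=\rho\tilde\ve$ at all nodes with $\dist(x^k,D)\le Rh$.

\emph{Bound for $\vf$.} At the nodes with $\dist(x^k,D)>Rh$, we have
$\mL^k\ge aI$ and put $\vf=\mL^{-1/2}(\mL\mS e-\vJ)$. This part of $\vf$ has
norm at most $C\sqrt\delta$ by \eqref{eq:approx}, \eqref{eq:commutator}
and~\eqref{eq:piola}. At the other nodes we put
\[
 \vf=\mL^{1/2}\mS e-\rho\,\mL^{-1/2}\tilde\ve,
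\]
omitting the last term if $\rho=0$. Those outside $\Sigma_{Rh}$ lie in $D$, and
there $\vf=\sqrt\rho\,(\mS e-\tilde\ve)$, which has norm at most
$C\sqrt\delta$. At those in $\Sigma_{Rh}$, the bound $\mL^k\ge\rho I$ gives
$|\vf|\le|\mS e|+|\tilde\ve|$. This last part has norm at most
\[
 \|\mS e-e\|+\|\tilde\ve-e\|+2\|1_{\Sigma_{Ch}}e\|\le C\sqrt\delta .
\]

\emph{Bound for $\mP\vJ$.} Write $\Pi J=J'+J''$, where $J'$ collects the
resolved frequencies. The trigonometric polynomial $V^\ell J'$ is
divergence-free, so $\mP\mV J'=0$. Next,
$\|J''\|\le\|\Pi J-K*J\|\le C\sqrt\delta$. The multiplier of $V$ is
$\prod_\alpha\sin(\pi k_\alpha/N_\alpha)/(\pi k_\alpha/N_\alpha)$, whose modulus
is at most $2/\pi$ at the unresolved frequencies. Thus
\[
 \|\mP\vJ\|\le\|V^{\ell-1}J''\|\le C(2/\pi)^{\ell-1}\sqrt\delta
 \le C\sqrt{t\delta},
\]
and~\eqref{eq:split} is established.
\qed
\end{proof}

We turn to the iteration with $\vx_0=0$. Its normalized residuals, which measure
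the divergence of the discrete current, and its stopping index are
\[
 \vr_m=\vb-\mA\vx_m=-\mP\mL\ve_m,\qquad
 m(\tau)=\min\{m:\|\vr_m\|\le\tau\}.
\]
The tolerance is thus relative to the scaling $L\le I$, $|e^0|=1$. We use the
following classical facts, see e.g.~\cite{LS13}.
\begin{description}
\item[(F1)] Up to and including the terminal step, $\vr_m=p_m(\mA)\vb$ and
$\vx_m=\pi_m(\mA)\vb$, where $\pi_m(t)=(1-p_m(t))/t$. The polynomial $p_m$ has
degree $m$, satisfies $p_m(0)=1$, and is $\nu$-orthogonal to all polynomials of
lower degree. Equivalently, it minimizes $\int p^2t^{-1}\D\nu$ subject to
$p(0)=1$ and $\deg p\le m$.
\item[(F2)] The zeros $\theta^m_1<\dots<\theta^m_m$ of $p_m$ lie in $(0,1]$, and
$\theta_i^{m+1}<\theta_i^m<\theta_{i+1}^{m+1}$.
\item[(F3)] If $\vr_m\ne0$, the maximum of $p(0)^2/\int p^2\D\nu$ over non-zero
polynomials of degree at most $m$ equals $\sum_{j=0}^m\|\vr_j\|^{-2}$.
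\item[(F4)] For $0<t_0\le1$, there is a polynomial of degree at most $\ell$ that
equals one at zero and is bounded in modulus by $2\exp(-2\ell\sqrt{t_0})$ on
$[t_0,1]$.
\end{description}

Our last lemma shows that eigenvalues of small total weight do not delay the
method, whatever their number and size. The device of splitting off the
smallest zero comes from the theory of CG for ill-posed
problems~\cite{Nem86,Hanke95}.

\begin{lemma}\label{lem:cg}
Let $0<\tau\le1$ and $\nu([0,\gamma])\le\gamma^2\tau^2/4$. Then all zeros of
$p_{m(\tau)}$ exceed $\gamma/2$, and
\begin{equation}\label{eq:count}
 m(\tau)\le2+\frac1{2\sqrt\gamma}\ln\frac{2}{\tau\sqrt\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m(\tau)$ and $W=\gamma^2\tau^2/4$. Suppose that $j<m$ and that all
zeros of $p_j$ exceed $\gamma$, as is vacuously true for $j=0$. Let
$\theta=\theta_1^{j+1}$ and $p_{j+1}=(1-t/\theta)\phi$. By (F2), the zeros of
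$\phi$ exceed $\gamma$, so $0\le\phi\le1$ on $[0,\gamma]$. By (F1),
\begin{equation}\label{eq:orth}
 \int(t-\theta)\phi^2\D\nu=0 .
\end{equation}

Assume first that $\theta\le\gamma/2$. Then
\[
 \gamma\Bigl(\int\phi^2\D\nu-W\Bigr)\le\int t\phi^2\D\nu
 \le\frac\gamma2\int\phi^2\D\nu,
\]
whence $\int\phi^2\D\nu\le2W$. On the other hand, let $c$ be the ratio of the
leading coefficients of $\phi$ and $p_j$. We have $c=1$ for $j=0$, and
otherwise, by (F2),
\[
 c=\frac{\theta^j_1}{\theta^{j+1}_{j+1}}
   \prod_{i=2}^j\frac{\theta_i^j}{\theta_i^{j+1}}>\gamma .
\]
As $\phi-cp_j$ is orthogonal to $p_j$, we get
$\int\phi^2\D\nu\ge c^2\|\vr_j\|^2>4W$. This contradiction proves
$\theta>\gamma/2$.

If $\gamma/2<\theta\le\gamma$, then~\eqref{eq:orth} gives
\[
 \|\vr_{j+1}\|^2\le\frac1{\theta^2}\int|t-\theta|\phi^2\D\nu
 =\frac2{\theta^2}\int_{[0,\theta]}(\theta-t)\phi^2\D\nu
 \le\frac{2W}\theta\le\tau^2,
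\]
so that $j+1=m$. By induction, the zeros of $p_j$ exceed $\gamma$ for all
$j<m$, and those of $p_m$ exceed $\gamma/2$.

To prove~\eqref{eq:count}, let $m\ge2$, and let $\tilde\nu$ be the Gauss
quadrature of $\nu$ with $m-1$ nodes. It is supported on the zeros of
$p_{m-1}$, hence in $[\gamma,1]$, and it is exact up to degree $2m-3$. Therefore
$p_{m-2}$ has the orthogonality and minimization properties (F1) for
$\tilde\nu$ as well. By (F4),
\[
 \tau^2<\int p_{m-2}^2\D\tilde\nu\le\int p_{m-2}^2t^{-1}\D\tilde\nu
 \le\frac4\gamma\exp\bigl(-4(m-2)\sqrt\gamma\bigr),
\]
which gives~\eqref{eq:count}.
\qed
\end{proof}

The main result is now obtained by combining the lemmas.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)}, {\rm(A2)} and~\eqref{eq:data}, and let $0<\gamma<a\mu$. Apply
the CG method to the non-symmetric system~\eqref{eq:system}, with any
$\lambda>0$ and the initial vector $\ve^0$. There are $s\in(0,\frac12]$ and
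constants $C_0$, $C$, independent of $\rho\in[0,a]$, $\lambda$, $\eta$, $\tau$,
the grid and the voxel data, with the following properties. For a regular
medium, $s=\frac12$.
\begin{enumerate}
\item[\rm(i)] If $C_0(h^s+\eta)\le\tau\le1$, then
\[
 m(\tau)\le2+\frac1{2\sqrt\gamma}\ln\frac{2}{\tau\sqrt\gamma},\qquad
 \|\ve_{m(\tau)}-e\|\le C\Bigl(\tau+(h^s+\eta)\ln\frac1\tau\Bigr).
\]
\item[\rm(ii)] If the medium is regular and the data are consistent, then for
all $0<\tau\le1$
\[
 m(\tau)\le C\ln\frac2\tau
 +C\min\Bigl\{\frac h{\tau^2},\frac1{\sqrt\rho}\Bigr\}
  \ln\Bigl(2+\frac h{\tau^2}\Bigr),
\]
where $1/\sqrt\rho=\infty$ for $\rho=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:weight}, we can choose $C_0$ so that Lemma~\ref{lem:cg}
applies whenever $C_0\eps\le\tau\le1$. This gives the bound for $m=m(\tau)$.
Each factor $1-t/\theta_i^m$ of $p_m$ has modulus at most one on $[0,\gamma]$.
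Telescoping the product, we obtain
\begin{equation}\label{eq:poly}
 |p_m|\le1,\qquad |\pi_m|\le\sum_{i=1}^m\frac1{\theta_i^m}\le\frac{2m}\gamma
 \qquad\text{on }[0,\gamma].
\end{equation}
The vector $\vu=\ve_m-\mS e=\vx_m-\vw_1\in\cE$ satisfies $\mA\vu=\vd_0-\vr_m$.
By Lemma~\ref{lem:weight} and~\eqref{eq:poly},
\begin{align*}
 \|\vu-\mE_\gamma\vu\|&\le(C\eps+\tau)/\gamma,\\
 \|\mE_\gamma\vu\|&\le\|\pi_m(\mA)\mE_\gamma\vb\|+\|\mE_\gamma\vw_1\|
 \le C(m+1)\eps .
\end{align*}
Finally, $\|\mS e-e\|\le Ch^s$ by \eqref{eq:strip} and~\eqref{eq:approx}. The
error bound follows, because $m\le C\ln(2/\tau)$ and $\eps\le\tau/C_0$.

(ii) Let $\tau_0=C_0\sqrt h$ and $\chi=h/\tau^2$. By (i), we may assume
$\tau<\tau_0$. The index $m_0=m(\tau_0)$ is zero if $\tau_0\ge1$, and in any
case $m_0\le C\ln(2/\tau)$. The measure $\nu'=p_{m_0}^2\nu$ has total mass at
most $C_0^2h$, and $\nu'\le\nu$ on $[0,\gamma]$ by~\eqref{eq:poly}. Hence
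Lemma~\ref{lem:fine} gives
\[
 \nu'([0,t])\le Ch\,t\ln(2/t),\qquad 0<t\le1 .
\]
Let $F_\ell$ be the Fej\'er polynomial of degree $\ell-1$, defined by
\[
 F_\ell(\sin^2\vartheta)
 =\Bigl(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Bigr)^2 .
\]
It satisfies $F_\ell(0)=1$ and $0\le F_\ell(t)\le\min\{1,1/(\ell^2t)\}$ on
$(0,1]$. A dyadic decomposition yields
\[
 \int F_\ell^2\D\nu'
 \le\nu'([0,\ell^{-2}])+\sum_{i\ge0}4^{-i}\nu'([0,2^{i+1}\ell^{-2}])
 \le Ch\,\frac{\ln(2\ell)}{\ell^2}.
\]
Write $m=m(\tau)$. If $m\le2m_0$, there is nothing to prove. Otherwise take
$\ell=m-m_0>m/2$ and apply (F3) to $p_{m_0}F_\ell$, which has degree $m-1$.
Since $\|\vr_j\|>\tau$ for $j<m$,
\[
 \tau^2\le m\int F_\ell^2\D\nu'\le Ch\,\frac{\ln(2m)}m .
\]
Thus $m\le C\chi\ln(2m)$. Using $\ln(2m)\le2\sqrt m$, we first get
$m\le C\chi^2$, and then $m\le C\chi\ln(2+\chi)$. This proves (ii) when
$\chi\le1/\sqrt\rho$.

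Let now $1/\sqrt\rho<\chi$. The spectrum of $\mA$ lies in $[\rho,1]$. In the
minimization property (F1), compare $p_{m_0+\ell}$ with the product of
$p_{m_0}$ and the polynomial from (F4). This gives
\[
 \|\vr_{m_0+\ell}\|^2\le\int p_{m_0+\ell}^2t^{-1}\D\nu
 \le\frac{4\tau_0^2}\rho\exp(-4\ell\sqrt\rho)
 \le4C_0^2\chi^3\tau^2\exp(-4\ell\sqrt\rho).
\]
The right-hand side is at most $\tau^2$ for some
$\ell\le C\rho^{-1/2}\ln(2+\chi)$.
\qed
\end{proof}

\begin{remark}
For a regular medium with $\eta=0$ and small $h$, take $\tau=C_0\sqrt h$. The
method then stops after $O(\ln(1/h))$ iterations, with an error
$O(\sqrt h\,\ln(1/h))$ in the electric field on the whole cell, uniformly in the
contrast. This is an absolute bound. It does not assert relative accuracy of the
current when the current is itself small, as happens for isolated conducting
inclusions.
\end{remark}

\begin{remark}
The parameter $\eta$ extends the iteration bound in (i) to weak phases that are
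neither isotropic nor homogeneous. Any data with $0\le\mL^k\le\eta I$ in $D$ are
covered by taking $\rho=0$, at the price of the restriction
$\tau\ge C_0(h^s+\eta)$. For instance, the conducting sphere in an anisotropic
matrix studied in~\cite{VZM12} corresponds, for large $\kappa$, to $s=\frac12$
and $\eta=1.4/\kappa$.
\end{remark}

\section{Worst-case example}\label{sec:example}

To test the sharpness of Theorem~\ref{thm:main}, we consider a laminate in
$\Y=(-\frac12,\frac12)^d$. Let $M=\{0<x_1<\frac12\}$, $L=I$ in $M$, $a=1$ and
$e^0=\mathbf i_2$. This medium is regular. We take $N_\alpha=n$ odd, so that
$h=1/n$, and alter the point values of $L$ only at nodes lying on the
interface.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For all odd
$n$, $\rho\in[0,1]$ and $\tau\in(0,1]$, the laminate admits consistent data,
equal to $L(x^k)$ off the plane $x_1=0$, for which
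\[
 m(\tau)\ge\Bigl\lfloor c\min\Bigl\{\frac h{\tau^2},\frac1{\sqrt\rho},
 n^{1/11}\Bigr\}\Bigr\rfloor .
\]
\end{proposition}

\begin{proof}
Denote the right-hand side by $q$, and assume $q\ge1$. For small $c$, we have
$q\le n/2$, $\rho\le1/(8q^2)$ and $\tau^2<h/(768q)$. All constants in this proof
are absolute.

\emph{The data.} Let $T_q$ be the Chebyshev polynomial, let
$t_1,\dots,t_q\in(0,1)$ be the zeros of $T_q(1-2t)$, and put $u_i=t_i(1-t_i)$.
Logarithmic differentiation at $t=0$ gives $\sum_i1/t_i=2q^2$. By symmetry,
$\sum_i1/u_i=4q^2$, and hence $1/(4q^2)\le u_i\le1/4$. Set
\[
 n_i=\Bigl\lceil\frac n{8q^2u_i}\Bigr\rceil\ge\frac n{2q^2},\qquad
 \beta_i=\frac1{16q}\sqrt{\frac n{n_i}},\qquad\text{so that}\quad
 \beta_i^2\le\frac{u_i}{32}.
\]
Since $\sum_in_i\le n/2+q\le n$, there are disjoint sets $Z_i$, each consisting
of $n_i$ consecutive values of the index $k_2$. At the nodes with $k_1=0$ and
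$k_2\in Z_i$, put
\[
 \mL^k=\begin{pmatrix}t_i&\beta_i\\ \beta_i&1/2\end{pmatrix}
 \oplus\tfrac12I_{d-2}.
\]
At the other nodes with $k_1=0$, put $\mL^k=\frac12I$. The inequality
$2\beta_i|xy|\le\frac12u_ix^2+\frac1{16}y^2$ shows that these matrices lie
between $I/(8q^2)$ and $I$. The data are therefore consistent.

\emph{Approximate eigenvectors.} Let $\varphi_i$ be the indicator of
$\{k_1=0,\ k_2\in Z_i\}$ divided by its norm $h\sqrt{n_i}$. Put
$\vv_i=\varphi_i\mathbf i_1$ and $\vv_i'=\varphi_i\mathbf i_2$. The vectors
$\vv_i$ are orthonormal. The second component of $\mL\ve^0$ depends only on
$k_1$, so $\mP$ annihilates it. Hence
\[
 \vb=-\frac{\sqrt h}{16q}\sum_{i=1}^q\mP\vv_i,\qquad
 \mL\vv_i=t_i\vv_i+\beta_i\vv_i' .
\]
The discrete Fourier coefficients of $\varphi_i$, normalized so that their
squared moduli sum to one, vanish unless $k_3=\dots=k_d=0$. They satisfy
$|\widehat\varphi_i(0)|^2\le h$ and, by summation of a geometric series,
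$|\widehat\varphi_i(k)|^2\le1/(4n_ik_2^2)$ for $k_2\ne0$. Consequently, both
$\|(\mI-\mP)\vv_i\|^2$ and $\|\mP\vv_i'\|^2$ are bounded by
\[
 h+\sum_{k_1}\sum_{k_2\ne0}\frac{k_2^2}{k_1^2+k_2^2}\,\frac1{4n_ik_2^2}
 \le Cq^2h\ln n=:\zeta^2,
\]
where the sums run over $|k_1|,|k_2|<n/2$. It follows that
\[
 \|(\mA-t_i)\mP\vv_i\|=\|\mP\mL(\mP-\mI)\vv_i+\beta_i\mP\vv_i'\|\le2\zeta .
\]
Since $q\le cn^{1/11}$, we have $q^4\zeta\le Cc^5$, which is as small as we
please.

\emph{The residuals.} Let $\deg p<q$, and let $\|p\|_\infty$ be the maximum of
$|p|$ on $[0,1]$. The spectral theorem and Markov's inequality
$\|p'\|_\infty\le2q^2\|p\|_\infty$ give
\[
 \|p(\mA)\mP\vv_i-p(t_i)\vv_i\|\le2\zeta\|p'\|_\infty+\zeta\|p\|_\infty
 \le5q^2\zeta\|p\|_\infty .
\]
The polynomials $1$ and $\sqrt2\,T_l(1-2t)$, $1\le l<q$, are orthonormal for the
norm given by $[p]^2=q^{-1}\sum_ip(t_i)^2$. Hence
$\|p\|_\infty\le\sqrt{2q}\,[p]$, and for $j<q$ the maximum of $p(0)^2/[p]^2$
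over $\deg p\le j$ equals $2j+1$. As $\|\sum_ip(t_i)\vv_i\|=\sqrt q\,[p]$,
summation over $i$ leads to
\[
 \|p(\mA)\vb\|^2=\frac h{256q}\,[p]^2\bigl(1+O(q^3\zeta)\bigr),
\]
uniformly in $p$. In particular $\vr_j\ne0$ for $j<q$, and (F3) yields
\[
 \sum_{i=0}^j\|\vr_i\|^{-2}=\frac{256q}h\bigl(2j+1+O(q^4\zeta)\bigr),
 \qquad j<q .
\]
Subtracting consecutive sums, we find for small $c$ that
$\|\vr_j\|^2\ge h/(768q)>\tau^2$ for all $j<q$. Thus $m(\tau)\ge q$.
\qed
\end{proof}

For $\rho=0$ and $\tau=h^{1/2+\vartheta}$ with $0<\vartheta\le1/22$, the example
needs at least $\lfloor cn^{2\vartheta}\rfloor$ iterations. Hence
Theorem~\ref{thm:main}(i) fails for every $s>\frac12$. In the range
$h/\tau^2\le n^{1/11}$, the example also attains the second term in
Theorem~\ref{thm:main}(ii), up to constants and the logarithmic factor. The
construction uses intermediate anisotropic values in the interface voxels. We do
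not claim the same lower bound for purely two-valued data.

\section{Conclusions}\label{sec:conclusions}

We have studied the CG method for the Moulinec--Suquet system, started from the
macroscopic field, for media satisfying (A1) and (A2). For consistent voxel
data, the findings are as follows.
\begin{enumerate}
\item Down to tolerances of order $h^s$, the classical iteration bound holds
with the contrast replaced by any fixed number larger than $1/(a\mu)$. This
includes porous media, and the stopped iterate approximates the exact field
uniformly in the contrast.
\item For regular media, $s=\frac12$, and the bound~\eqref{eq:intro} covers all
smaller tolerances. In the worst case over consistent data, the exponent
$\frac12$ cannot be increased.
\end{enumerate}
The best exponent for interfaces with corners, a lower bound for two-valued
data, and the effect of round-off errors are not settled here.

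\end{document}
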